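# The round-trip duality gap outside trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On a tree, the round-trip center problem has the same value as a dual problem that compares the jobs only two at a time. We ask how large the gap becomes in other spaces, with the dual written so that it does not depend on the direction of the jobs. Costs are assumed to be nonnegative, increasing and concave. For one depot in Euclidean space the ratio of the optimum to the dual value is at most √2, and this is the best constant valid in all dimensions. Thus Jung's dimension-free constant for balls is also correct for ellipsoids given by their foci. The worst ratio for one depot lies between 1.259 and 1.282 in the Euclidean plane and equals 3/2 in the rectilinear plane. Among geodesic spaces it equals 1 only for real trees. As an application, a perfect matching that cannot be lengthened by exchanging two edges has at least √(2/3) ≈ 0.816 times the maximum length in the Euclidean plane, and at least 1/√2 times the maximum length in any Euclidean space. The previous planar bound was √(3/7) ≈ 0.654.

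KEY WORDS & PHRASES: *location theory, round-trip, duality gap, Jung's theorem, locally maximum matchings*

## 1. INTRODUCTION

A carrier has m jobs. For job i a vehicle leaves a depot, calls at two points p_i and q_i, and comes back, and there is a limit on the length of this trip. Some pairs of jobs are visibly too far apart to share a depot. If the roads form a tree, a theorem of KOLEN [15] says that such pairs are the only obstacle: when there are none, one depot serves every job. Suppose that the carrier applies the same test in the plane or in space and finds no such pair. By what factor must the limits be relaxed before one depot is certain to suffice?

Let (M,d) be a metric space. An *instance* consists of jobs P_i = {p_i,q_i} and limits r_i ≥ d(p_i,q_i) (i = 1,…,m), where p_i = q_i is allowed. For a point x and a finite set X put

$$D(x,P_i)=d(x,p_i)+d(x,q_i),\qquad D(X,P_i)=\min_{x\in X}D(x,P_i).$$

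Define

$$\Delta_{ij}=\max\{\,d(p_i,q_j)+d(q_i,p_j),\ d(p_i,p_j)+d(q_i,q_j)\,\}.$$

We call jobs i and j *compatible* if Δ_ij ≤ r_i + r_j. Every job is compatible with itself. By the triangle inequality, two jobs that one depot serves within their limits are compatible. Hence the number of depots needed is at least the value of the *dual problem*

$$\nu=\max\{\,|I| : \Delta_{ij}>r_i+r_j \text{ for all } i,j\in I,\ i\ne j\,\}.$$

The dual in [15] uses only the first sum in Δ_ij. On a tree this makes no difference, by [15, Lemma 2.3]. Elsewhere both sums are needed to make the dual independent of the order of p_i and q_i.

The *duality gap* κ_ℓ(M) is the infimum of the numbers c ≥ 1 such that every instance with ν ≤ ℓ admits a set X ⊆ M with

$$|X|\le \ell,\qquad D(X,P_i)\le c\,r_i\quad(i=1,\dots,m).$$

We write κ = κ_1, and Eⁿ for n-dimensional Euclidean space.

Strong duality on a tree was proved by CHAN & FRANCIS [4] for one depot and linear costs, and by KOLEN [15] in general. Algorithms for planar round-trip problems were given by CHAN & HEARN [5], DREZNER & WESOLOWSKY [7] and TAMIR & HALMAN [19]. We know of no earlier study of κ. When p_i = q_i for all i, the question concerns pairwise intersecting balls. The answer in Eⁿ is then √(2n/(n+1)); see JUNG [14] for equal radii and GRÜNBAUM [10] for arbitrary radii.

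When r_i = d(p_i,q_i) for all i, the question concerns matchings. For a planar matching of *globally* maximum length, BARABANSHCHIKOVA & POLYANSKII [1] obtained the factor 2/√3 conjectured by Fingerhut. PÉREZ-LANTERO & SEARA [17] treated the two-colored version, and CARRUS, JOHNSTON, PIRAHMAD & POLYANSKII [3] treated diametral balls in normed planes. The work closest to ours is that of BINIAZ, MAHESHWARI & SMID [2], who assume only conditions on pairs of edges and obtain the factor √(7/3) in the plane. Their argument, carried to high dimensions, gives √3.

In Section 2 we prove our main result,

$$2-\frac{2}{n+1}\ \le\ \kappa(E^n)^2\ \le\ 2-\frac{1}{6(n+1)}.$$

In particular the gap of an infinite-dimensional Hilbert space is exactly √2.

In Section 3 we show that 34/27 ≤ κ(E²) ≤ 8/√39. So in the plane the gap is strictly larger than Jung's constant, although the two agree in the limit. We do not determine κ(Eⁿ) exactly for finite n ≥ 2.

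In Section 4 we show that a geodesic space with κ = 1 is a real tree, that κ ≥ 5/4 for every normed space of dimension at least two, and that κ = 3/2 for the rectilinear plane.

In Section 5 we treat several depots and nonlinear costs. The best bound valid for all ℓ in normed spaces is 2, and it is already best possible in E².

In Section 6 we apply the results to matchings and improve the bound of [2].

## 2. ONE DEPOT IN EUCLIDEAN SPACE

As in the usual proof of Jung's theorem, and as in [1], we look at the unit vectors pointing from an optimal depot to the clients. For balls it is enough to find two of them that make an obtuse angle. For round trips each condition involves a sum of two distances, and a large angle in one term can be offset by a small angle in the other. We shall bound this effect by the product of two positive semidefinite matrices, and show that it disappears on averaging over all pairs of jobs.

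The first lemma is the inequality of DUNKL & WILLIAMS [8].

**LEMMA 2.1.** *If a, a′ are unit vectors in Eⁿ and s, s′ ≥ 0, then* |sa − s′a′| ≥ ½(s+s′)|a − a′|.

PROOF. We have sa − s′a′ = ½(s+s′)(a−a′) + ½(s−s′)(a+a′), and the two terms are orthogonal. □

**LEMMA 2.2.** *Let u, v ≥ 0 and 0 ≤ w ≤ 1 satisfy wu + (1−w)v ≤ 1. Put G = 1−u² and H = 1−v². Then*

$$wG+(1-w)H\ \ge\ C\,GH\qquad\text{for every } C\in[\tfrac12,1].$$

PROOF. By symmetry assume that u ≤ v. Then u ≤ 1 and G ≥ H.

*Case 1: v ≤ 1.* Both G and H lie in [0,1], so wG + (1−w)H ≥ H ≥ GH ≥ C·GH.

*Case 2: v > 1.* Write u = 1−x and v = 1+y, with 0 ≤ x ≤ 1 and y > 0. Then G = x(2−x) and H = −y(2+y), and the hypothesis reads w ≥ y/(x+y). Since G ≥ H,

$$wG+(1-w)H\ \ge\ \frac{yG+xH}{x+y}=-xy .$$

On the other hand C·GH = −C·xy(2−x)(2+y) ≤ −xy, because (2−x)(2+y) ≥ 2 and C ≥ ½. □

If all jobs are pairwise compatible and some r_i is zero, then the point p_i = q_i serves every job within its limit. In Sections 2 and 3 we may therefore assume that all limits are positive.

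**THEOREM 2.3.** *If the jobs of an instance in Eⁿ are pairwise compatible, then there is a point x such that*

$$D(x,P_i)\ \le\ \Big(2-\frac1{6(n+1)}\Big)^{1/2}\,r_i\qquad(i=1,\dots,m).$$

PROOF. The convex function max_i D(x,P_i)/r_i attains its minimum c, say at the origin. Put γ = min{c,√2}. It suffices to prove that γ² ≤ 2 − 1/(6(n+1)), since this forces γ = c. We may assume that γ² ≥ 9/5.

*Step 1: the optimality condition.* Call job i active if D(0,P_i) = c·r_i. For such a job D(0,P_i) > |p_i − q_i|, so p_i and q_i are nonzero. Hence D(·,P_i) is differentiable at the origin, with gradient −p_i/|p_i| − q_i/|q_i|. By optimality and Carathéodory's theorem, a positive combination of at most n+1 of these gradients is zero.

List each job of this combination twice, once as (p,q) and once as (q,p), giving both copies the same coefficient. Number the resulting ordered pairs (p_i,q_i), i = 1,…,K, where K ≤ 2(n+1). Write

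$$p_i=s_ia_i,\qquad q_i=t_ib_i,\qquad \rho_i=s_i+t_i=c\,r_i,$$

with s_i, t_i > 0 and unit vectors a_i, b_i. After normalizing the coefficients we have λ_i > 0 with

$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_ia_i=\sum_i\lambda_ib_i=0. \tag{1}$$

Since Δ contains both sums, compatibility gives

$$|p_i-p_j|+|q_i-q_j|\ \le\ (\rho_i+\rho_j)/\gamma\qquad(i,j=1,\dots,K). \tag{2}$$

This includes the case in which i and j are the two copies of one job.

*Step 2: the ρ_i are comparable.* The left side of (2) is at least |s_i−s_j| + |t_i−t_j| ≥ |ρ_i−ρ_j|. Therefore 4ρ_iρ_j ≥ (1−γ⁻²)(ρ_i+ρ_j)² ≥ (4/9)(ρ_i+ρ_j)², and so

$$\tfrac13(\rho_i+\rho_j)\ \le\ \sqrt{\rho_i\rho_j}\ \le\ \tfrac12(\rho_i+\rho_j). \tag{3}$$

*Step 3: a matrix with nonnegative entries.* Put η = 1 − γ²/2, so that 0 ≤ η < 1, and define

$$G_{ij}=1-\tfrac{\gamma^2}{4}|a_i-a_j|^2=\eta+(1-\eta)\langle a_i,a_j\rangle,$$

$$H_{ij}=1-\tfrac{\gamma^2}{4}|b_i-b_j|^2=\eta+(1-\eta)\langle b_i,b_j\rangle.$$

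By (2), (3) and Lemma 2.1, the numbers

$$u=\tfrac\gamma2|a_i-a_j|,\quad v=\tfrac\gamma2|b_i-b_j|,\quad w=\frac{s_i+s_j}{\rho_i+\rho_j},\quad C=\frac32\cdot\frac{\sqrt{\rho_i\rho_j}}{\rho_i+\rho_j}$$

satisfy the hypotheses of Lemma 2.2. It follows that

$$W_{ij}:=(s_i+s_j)G_{ij}+(t_i+t_j)H_{ij}-\tfrac32\sqrt{\rho_i\rho_j}\;G_{ij}H_{ij}\ \ge\ 0$$

for all i and j. On the diagonal G_ii = H_ii = 1, so W_ii = ρ_i/2.

*Step 4: averaging.* Put S = Σ_{i,j} λ_iλ_jW_ij and ρ̄ = Σ_i λ_iρ_i. Keeping only the diagonal terms, and then using the Cauchy–Schwarz inequality and (3), we get

$$S\ \ge\ \frac12\sum_i\lambda_i^2\rho_i\ \ge\ \frac1{2K}\sum_{i,j}\lambda_i\lambda_j\sqrt{\rho_i\rho_j}\ \ge\ \frac{\bar\rho}{3K}.$$

For an upper bound, note that Σ_j λ_jG_ij = Σ_j λ_jH_ij = η for every i, by (1). The first two terms of W_ij therefore contribute exactly 2ηρ̄ to S. The matrices (G_ij) and (H_ij) are positive semidefinite, and by Schur's product theorem so is (G_ijH_ij). The contribution of the third term is −3/2 times the value of its quadratic form at the vector (λ_i√ρ_i), and hence is at most zero. Thus S ≤ 2ηρ̄.

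The two bounds give η ≥ 1/(6K) ≥ 1/(12(n+1)), that is, γ² = 2 − 2η ≤ 2 − 1/(6(n+1)). □

**THEOREM 2.4.** *For every n ≥ 1,*

$$2-\frac2{n+1}\ \le\ \kappa(E^n)^2\ \le\ 2-\frac1{6(n+1)} .$$

*Every infinite-dimensional real Hilbert space has κ = √2.*

PROOF. The upper bound is Theorem 2.3. For the lower bound let p_i = q_i run through the vertices of a regular n-simplex with unit edges, and let r_i = 1. These jobs are pairwise compatible. The minimum of max_i D(x,P_i) is twice the circumradius, which is √(2n/(n+1)).

An instance in a Hilbert space lies in a finite-dimensional subspace. Orthogonal projection of a depot onto that subspace increases none of its distances to the clients. The last assertion follows. □

**EXAMPLE.** Theorem 2.3 fails if only the first sum in Δ_ij is used. Let tan θ = √3/2 with 0 < θ < π/3. For i = 1,2,3 put p_i and q_i on the unit circle at the angles 2πi/3 + θ and 2πi/3 − θ, and let r_i = |p_i − q_i| = 2 sin θ. For i ≠ j,

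$$|p_i-q_j|+|q_i-p_j|=2\sin(\tfrac\pi3+\theta)+2\sin(\tfrac\pi3-\theta)=2\sqrt3\cos\theta=r_i+r_j .$$

By symmetry and convexity the origin is an optimal depot. It has D(0,P_i) = 2 = √(7/3)·r_i, and 7/3 > 2.

## 3. ONE DEPOT IN THE EUCLIDEAN PLANE

We use the planar case of the theorem on balls mentioned in Section 1.

**LEMMA 3.1** (see [10], or [2, Theorem 6]). *If finitely many closed discs intersect pairwise, then the concentric discs with 2/√3 times their radii have a common point.*

In [2] this lemma is applied to discs centered at the midpoints of the segments p_iq_i. We gain by using two discs for each job, with centers on either side of the segment. Identify E² with the complex numbers.

**LEMMA 3.2.** *Let the jobs be pairwise compatible, and let ζ be the complex number of modulus 1 and argument χ, where 0 ≤ χ < π/2. Then there is a point x such that, for every i, both*

$$|\zeta(p_i-x)+\bar\zeta(q_i-x)|\qquad\text{and}\qquad|\bar\zeta(p_i-x)+\zeta(q_i-x)|$$

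*are at most 2r_i/√3.*

PROOF. Associate with job i the two discs of radius r_i/(2cos χ) with centers

$$\frac{\zeta p_i+\bar\zeta q_i}{2\cos\chi}\qquad\text{and}\qquad\frac{\zeta q_i+\bar\zeta p_i}{2\cos\chi}.$$

By the triangle inequality, a center of job i and a center of job j are at distance at most Δ_ij/(2cos χ). This also holds when i = j. So the 2m discs intersect pairwise. Take the point x given by Lemma 3.1 and use ζ + ζ̄ = 2cos χ. □

**THEOREM 3.3.** *Let the jobs of an instance in E² be pairwise compatible.*

(a) *There is a point x with D(x,P_i) ≤ (8/√39)·r_i for all i.*

(b) *If r_i = |p_i − q_i| for all i, then there is a point x with D(x,P_i) ≤ √(3/2)·r_i for all i.*

PROOF. (a) Apply Lemma 3.2 with sin χ = √3/4. Then cos χ = √13/4, sin 2χ = √39/8 and 2χ < π/2. Fix a job. Put s = |p_i − x| and t = |q_i − x|, and let 2θ ∈ [0,π] be the angle between p_i − x and q_i − x. (If st = 0, any θ will do.) One of the two quantities in Lemma 3.2 has square

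$$s^2+t^2+2st\cos(2\theta-2\chi)=(s+t)^2\cos^2(\theta-\chi)+(s-t)^2\sin^2(\theta-\chi).$$

If θ ≤ 2χ, then cos(θ−χ) ≥ cos χ, and so s+t ≤ 2r_i/(√3 cos χ) = 8r_i/√39.

If θ ≥ 2χ, then Lemma 2.1 gives r_i ≥ |p_i − q_i| ≥ (s+t) sin θ ≥ (s+t)√39/8.

(b) Apply Lemma 3.2 with tan χ = 1/√2. Fix a job, and choose coordinates and scale so that p_i = (−1,0), q_i = (1,0) and r_i = 2. The two centers are then (0,±1/√2), and x = (u,v) lies within distance 2/(√3 cos χ) = √2 of both. Thus

$$u^2+\big(|v|+1/\sqrt2\big)^2\le2 .$$

In particular |v| ≤ 1/√2, so that 2v² ≤ √2|v|. Consequently

$$u^2+3v^2\ \le\ u^2+v^2+\sqrt2\,|v|\ \le\ \tfrac32 .$$

The ellipse u² + 3v² = 3/2 has foci (±1,0) and major axis 2√(3/2). Hence D(x,P_i) ≤ √(3/2)·r_i. □

**EXAMPLE.** Take the rhombus v_0 = (−3,0), v_1 = (0,4), v_2 = (3,0), v_3 = (0,−4), and the jobs

$$P_1=\{v_0,v_1\},\quad P_2=\{v_0,v_3\},\quad P_3=\{v_2,v_2\},\qquad (r_1,r_2,r_3)=(5,5,6).$$

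They are pairwise compatible, since Δ_12 = 10 and Δ_13 = Δ_23 = 11. By symmetry and convexity, max_i D(x,P_i)/r_i is minimized at a point x = (−y,0).

If y ≥ 7/9, then D(x,P_3)/r_3 = 1 + y/3 ≥ 34/27. If y ≤ 7/9, then, since 3 − y + √(y²+16) decreases with y,

$$\frac{D(x,P_1)}{r_1}\ \ge\ \frac{20+\sqrt{1345}}{45}\ >\ \frac{34}{27}.$$

The last inequality is 9·1345 > 110². Together with Theorem 3.3(a) this gives

$$1.259<\frac{34}{27}\ \le\ \kappa(E^2)\ \le\ \frac8{\sqrt{39}}<1.282 .$$

The corresponding constant for discs is 2/√3 < 1.155.

## 4. A CONVERSE TO STRONG DUALITY

The three jobs of the last example make sense in every metric space.

**LEMMA 4.1.** *Let v_0, v_1, v_2, v_3 be points of M. Write d_ij = d(v_i,v_j) and L = max{d_01 + d_23, d_03 + d_12}. Then*

$$2d_{02}+d_{13}\ \le\ \kappa(M)\,(d_{02}+L).$$

PROOF. Take P_1 = {v_0,v_1}, P_2 = {v_0,v_3} and P_3 = {v_2,v_2}, with

$$r_1=d_{01},\qquad r_2=d_{03},\qquad r_3=d_{02}+L-d_{01}-d_{03}.$$

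Then r_3 ≥ d_02 + d_12 − d_01 ≥ 0. The jobs are pairwise compatible, because

$$\Delta_{12}=d_{01}+d_{03}=r_1+r_2,\quad \Delta_{13}=d_{02}+d_{12}\le r_1+r_3,\quad \Delta_{23}=d_{02}+d_{23}\le r_2+r_3 .$$

The limits add up to d_02 + L, whereas every point x satisfies

$$\sum_{i=1}^3D(x,P_i)=2\big(d(x,v_0)+d(x,v_2)\big)+d(x,v_1)+d(x,v_3)\ \ge\ 2d_{02}+d_{13}.\qquad\square$$

A *real tree* is a geodesic metric space in which any two points are joined by exactly one arc. We need two known results.

**LEMMA 4.2** (see [6]). *A geodesic space is a real tree if and only if all quadruples of points satisfy the four-point condition d_02 + d_13 ≤ max{d_01 + d_23, d_03 + d_12}.*

**LEMMA 4.3** (NORDLANDER [16]). *In every normed plane and for every ε ∈ (0,2) there are unit vectors y, z with ‖y − z‖ = ε and ‖y + z‖ ≥ √(4 − ε²).*

**THEOREM 4.4.**

(a) *A geodesic space M has κ(M) = 1 if and only if it is a real tree.*

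(b) *Every real normed space of dimension at least two has κ ≥ 5/4.*

(c) *The rectilinear plane has κ = 3/2.*

PROOF. (a) If κ(M) = 1, then Lemma 4.1 is the four-point condition. Conversely, the clients of an instance in a real tree span a finite tree, and [15, Theorem 3.2] applies to that tree.

(b) Apply Lemma 4.3 in a two-dimensional subspace with ε = 8/5, so that h = ‖y+z‖ ≥ 6/5. For (v_0,v_1,v_2,v_3) = (0, y, y+z, z) we have L = 2, and Lemma 4.1 gives

$$\kappa\ \ge\ \frac{2h+8/5}{h+2}\ \ge\ \frac54 .$$

(c) The corners of the unit square, taken in cyclic order, have d_02 = d_13 = L = 2. Hence κ ≥ 3/2.

For the upper bound we use the average over sign vectors that underlies the projection constant of ℓ₁⁴ (GRÜNBAUM [11]). Given pairwise compatible jobs, list the 2m vectors (p_i,q_i) and (q_i,p_i) of ℝ⁴ as z_1,…,z_{2m}, and let r′_k be the limit of the job to which z_k belongs. Then ‖z_k − z_l‖₁ ≤ r′_k + r′_l for all k and l.

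For each σ ∈ {−1,1}⁴, the intervals with centers ⟨σ,z_k⟩ and radii r′_k therefore intersect pairwise. Let y_σ be a common point of these intervals, and put z = (1/16) Σ_σ y_σσ. Since z_k = (1/16) Σ_σ ⟨σ,z_k⟩σ, every τ ∈ {−1,1}⁴ satisfies

$$\langle\tau,z-z_k\rangle\ \le\ \frac{r'_k}{16}\sum_\sigma|\langle\sigma,\tau\rangle|=\frac{2\cdot4+8\cdot2}{16}\,r'_k=\frac32r'_k .$$

So ‖z − z_k‖₁ ≤ (3/2)r′_k. Write z = (x′,x″) and let x = (x′+x″)/2. By convexity,

$$D(x,P_i)\ \le\ \tfrac12\|z-(p_i,q_i)\|_1+\tfrac12\|z-(q_i,p_i)\|_1\ \le\ \tfrac32r_i .\qquad\square$$

Pairwise intersecting balls in the rectilinear plane have a common point, so the ordinary 1-center problem has no gap there. For round trips, the rectilinear plane has a larger gap than Euclidean space of any dimension.

## 5. THE ROUND-TRIP ℓ-CENTER PROBLEM

The upper bound in the next theorem adapts the greedy argument for ordinary centers of HOCHBAUM & SHMOYS [12] and PLESNÍK [18].

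**THEOREM 5.1.** *Every normed space has κ_ℓ ≤ 2 for all ℓ. For ℓ ≥ 2,*

$$\kappa_\ell(E^2)\ \ge\ 2\cos\frac{\pi}{2\ell+1}.$$

PROOF. Among the remaining jobs choose a job i with smallest limit. Place a depot at x = (p_i+q_i)/2, remove all jobs compatible with i (including i itself), and repeat. A job j removed at this step satisfies

$$D(x,P_j)\ \le\ \tfrac12\big(D(p_i,P_j)+D(q_i,P_j)\big)\ \le\ \Delta_{ij}\ \le\ r_i+r_j\ \le\ 2r_j .$$

The chosen jobs are pairwise incompatible, so at most ν depots are placed.

For the lower bound let p_i = q_i run through the vertices of a regular (2ℓ+1)-gon with unit sides, and let r_i = 1. Two distinct jobs are compatible exactly when their vertices are adjacent, so ν = ℓ. With ℓ depots, some depot x serves three vertices. Two of these, say p_i and p_j, are not adjacent. Then

$$\max\{D(x,P_i),D(x,P_j)\}\ \ge\ |p_i-p_j|\ \ge\ 2\cos\frac{\pi}{2\ell+1}.\qquad\square$$

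Now let m > ℓ, and let the cost functions f_i : [0,∞) → [0,∞) be continuous, strictly increasing and unbounded. The *round-trip ℓ-center problem* has the value

$$R_\ell=\inf_{|X|\le\ell}\ \max_i f_i(D(X,P_i)).$$

Following [15], put α = max_i f_i(d(p_i,q_i)). Let β_ij be the least b ≥ α such that f_i⁻¹(b) + f_j⁻¹(b) ≥ Δ_ij. The dual value is

$$B_\ell=\max_{|I|=\ell+1}\ \min_{i,j\in I,\ i\ne j}\beta_{ij}.$$

**THEOREM 5.2** (*Approximate Duality*). *In every metric space B_ℓ ≤ R_ℓ. If the f_i are also concave, then R_ℓ ≤ κ_ℓ(M)·B_ℓ.*

PROOF. Let a set of at most ℓ depots have maximum cost b. Then b ≥ α. Among any ℓ+1 jobs, two jobs i and j have a common nearest depot, which gives β_ij ≤ b. Hence B_ℓ ≤ b.

For the second assertion put r_i = f_i⁻¹(B_ℓ). Since B_ℓ ≥ α, we have r_i ≥ d(p_i,q_i). Any ℓ+1 jobs include a pair with β_ij ≤ B_ℓ, and such a pair is compatible. So ν ≤ ℓ. For every c > κ_ℓ(M) there is then a set X of at most ℓ depots with D(X,P_i) ≤ c·r_i for all i. Concavity and f_i(0) ≥ 0 give f_i(c·r_i) ≤ c·f_i(r_i) = c·B_ℓ. □

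A cost function that is concave, strictly increasing and bounded may be replaced by a tangent line beyond all relevant distances, so unboundedness is only a convenience. For f_i(t) = t/r_i, an instance with ν ≤ ℓ has B_ℓ ≤ 1. Our numerical lower bounds on κ_ℓ all come from instances with positive limits, so they are also lower bounds on the worst ratio R_ℓ/B_ℓ for linear costs.

**EXAMPLE.** Let ℓ = 1 and f_i(t) = w_i(t + k_i), with w_i > 0 and k_i ≥ 0. The choice k_i = d(p_i,q_i) charges for the whole trip. Since Δ_ii = 2d(p_i,q_i), we obtain

$$B_1=\max_{1\le i\le j\le m}\ \frac{w_iw_j}{w_i+w_j}\,(\Delta_{ij}+k_i+k_j).$$

On a tree this is the optimum value found in [4]. The optimum is at most 1.282·B_1 in the Euclidean plane, at most √2·B_1 in every Euclidean space, and at most 1.5·B_1 in the rectilinear plane. The last two constants cannot be lowered.

## 6. INTERPRETATION IN TERMS OF MATCHINGS

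Let the segments p_iq_i form a perfect matching of 2m points in Eⁿ, and take r_i = |p_i − q_i|. Two jobs are then compatible exactly when neither of the other two ways of pairing their four endpoints is longer. A matching in which this holds for every two edges is called *2-local maximum*.

Such a matching has at least half the maximum length for arbitrary nonnegative edge weights (see [2, Theorem 1]). BINIAZ, MAHESHWARI & SMID [2] raised this to √(3/7) in the plane, showed that the best planar constant is below 0.93, and asked for better lower bounds.

**THEOREM 6.1.** *A 2-local maximum matching in the Euclidean plane has at least √(2/3) times the length of a longest perfect matching of the same points. In Euclidean space of any dimension it has at least 1/√2 times that length.*

PROOF. Put c = √(3/2) in the plane and c = √2 in general. By Theorems 3.3(b) and 2.3 there is a point x with

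$$|x-p_i|+|x-q_i|\ \le\ c\,|p_i-q_i|\qquad(i=1,\dots,m).$$

As in [2] and FEKETE & MEIJER [9], consider the star joining x to all 2m points. Its length is at most c times the length of the given matching. By the triangle inequality, no perfect matching is longer than the star. □

The single depot thus certifies the quality of the local optimum. We do not claim that the constants in Theorem 6.1 are best possible.
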